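\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Rp}{\mathbb{R}_{+}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}

\title{\textbf{Dependent Censoring with an Arbitrary Max-Stable Survival Copula:\\ Common Clocks and Sharp Identification}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gueye, Helali and Wade obtained sharp identified sets under dependent censoring for Marshall--Olkin survival copulas whose margins run on a common clock. We solve the identification problem for all bivariate max-stable survival copulas, including singular ones, with unrestricted continuous margins. The observed law may be any continuous law under which events and censorings are both possible at almost every time. We index the copulas by probability measures on $[0,1]$, so that Kendall's tau is the mean, and describe the identified set exactly by one scalar differential inequality, with or without recorded ties. This yields sharp bounds on the event survival function. When the observed time is independent of the mark, it yields the joint identified set of the two loadings and Kendall's tau in closed form; the Marshall--Olkin solutions form one edge of this set. We also prove that this independence is equivalent to a common clock in every dimension, without smoothness, and we show when recorded ties refute max-stability.
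\end{abstract}

\section{Introduction}

A right-censored observation consists of the minimum $Z=T\wedge C$ of an event time and a censoring time, and of a mark telling which came first. These data do not determine the law of $T$ \cite{Tsiatis}, and the bounds that hold without assumptions are often wide \cite{Peterson}. The margins can be recovered when the copula is known and regular \cite{ZhengKlein,Carriere,RivestWells}. They can be bounded when the copula ranges over a parametric family \cite{KleinMoeschberger} or when a hazard ratio is restricted \cite{SludRubinstein}. Recent work identifies the dependence itself by means of parametric margins \cite{ChenGui} or an excluded covariate \cite{Tedesco}.

Common-shock models \cite{MarshallOlkin} allow $T=C$ with positive probability, and the Kaplan--Meier estimator remains consistent in them \cite{EscobarBachHelali}. The work closest to ours is that of Gueye, Helali and Wade \cite{GHW}, who study max-stability inside a generalized Cox model of this type. They show that, apart from independence, max-stability forces a Marshall--Olkin copula and cumulative hazards $a\Psi$ and $b\Psi$ with a common clock $\Psi$. Their sharp identification theorem \cite[Theorem 4.2]{GHW} states that the binary mark identifies $\Psi$ and $a$ and confines $b$ exactly to $[1-a,1]$. Recording ties identifies $b$ as well \cite[Theorem 4.7]{GHW}.

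These results concern a two-parameter family within the infinite-dimensional class of max-stable copulas. The Gumbel, Galambos and H\"usler--Reiss copulas lie outside it. The results also apply only when $Z$ is independent of the mark. They leave open what max-stability identifies by itself, and what can be said about other observed laws.

We answer both questions. We first attach to each max-stable copula a probability measure $\nu$ on $[0,1]$, whose mean is Kendall's tau. In this parametrization the event hazard solves a scalar differential inequality, which has exactly one solution for every $\nu$. Our main result, Theorem~\ref{thm:main}, lists all max-stable models that generate a given binary law, and Theorem~\ref{thm:three} does the same for three categories. Neither the copula nor the margins are assumed differentiable. This matters because ties are produced by the kinks of the copula.

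Three consequences follow. First, if Kendall's tau is at most $r$, then
\[
S_{\mathrm{KM}}(t)\,\Pp(Z>t)^{r}\le \Pp(T>t)\le S_{\mathrm{KM}}(t),
\]
where $S_{\mathrm{KM}}$ is the limit of the Kaplan--Meier estimator. We determine exactly when this bound, combined with $\Pp(T>t)\ge\Pp(Z>t)$, is sharp for all $r$. For the other laws we find the sharp bound to first order in $r$. Second, for the observed laws treated in \cite{GHW}, we compute the identified set of the loadings and Kendall's tau explicitly. Third, binary data never refute max-stability, whereas recorded ties can.

Our common-clock theorem also has predecessors. Under independent censoring it is the classical characterization of the Koziol--Green model \cite{KoziolGreen}. Kochar and Proschan \cite{KocharProschan} give the version for cause-specific hazards. For marginal distributions, Fosgerau et al.\ \cite{Fosgerau} prove the equivalence in random utility models with smooth extreme-value dependence. We give a coupling proof that covers singular copulas and ties.

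Section~\ref{sec:model} sets up the model, and Section~\ref{sec:clock} treats the common clock. Section~\ref{sec:ident} contains the identification results, and Section~\ref{sec:test} their testable implications. Section~\ref{sec:conc} discusses their scope. All proofs are in Appendix~\ref{sec:proofs}.

\section{Max-Stable Models and Observation Schemes}\label{sec:model}

\subsection{The max-stable model}

A stable tail dependence function is a convex function $\ell$ on $\Rp^2$, homogeneous of order one, with $\max(x,y)\le\ell(x,y)\le x+y$. It is nondecreasing and $1$-Lipschitz in each argument. The bivariate max-stable copulas are exactly the functions $\overline C(u,v)=\exp\{-\ell(-\log u,-\log v)\}$ \cite{Pickands,GudendorfSegers}. We write $\tau$ for Kendall's tau of $\overline C$ and $\partial_j^{\pm}\ell$ for the one-sided partial derivatives.

A \emph{max-stable model} is a triple $(\ell,\Lambda_1,\Lambda_2)$, where the functions $\Lambda_j:\Rp\to\Rp$ are continuous and nondecreasing, $\Lambda_j(0)=0$, and $\Lambda_1+\Lambda_2$ is unbounded. Take thresholds with $\Pp(E_1>x,E_2>y)=e^{-\ell(x,y)}$ and set
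\[
T=\inf\{t:\Lambda_1(t)\ge E_1\},\qquad C=\inf\{t:\Lambda_2(t)\ge E_2\}.
\]
Then $\Lambda_1$ and $\Lambda_2$ are the marginal cumulative hazards. One of the two times may be infinite, but $Z=T\wedge C$ is finite.

\subsection{A parametrization by probability measures}

\begin{proposition}[Representation]\label{prop:rep}
For every $\ell$ there is a unique probability measure $\nu$ on $[0,1]$ whose distribution function $g$ satisfies
\begin{equation}\label{eq:g}
\partial_1^+\ell(x,y)=g\bigl(x/\ell(x,y)\bigr),\qquad (x,y)\ne(0,0).
\end{equation}
Every probability measure $\nu$ on $[0,1]$ arises from exactly one function, denoted by $\ell_\nu$. The level curve $h(c)=\max\{y:\ell_\nu(c,y)\le1\}$ and Kendall's tau are
\begin{equation}\label{eq:h}
h(c)=\exp\Bigl\{-\int_0^c\frac{g(v)}{1-vg(v)}\dd v\Bigr\},
\qquad
\tau=\int c\,\nu(\mathrm dc)=1-\int_0^1g(c)\dd c .
\end{equation}
For $c\in[0,1]$ we have $c+h(c)\le1+\tau$, with equality only if $g(c)=1$. If $\ell_\nu$ is differentiable on $(0,\infty)^2$, then $\nu$ has no atom in $(0,1]$.
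\end{proposition}

The formula for $\tau$ comes from a radial change of variables like that of \cite{GKR}. Bounds on Pickands functions with given $\tau$, of the same kind as $c+h(c)\le1+\tau$, are studied in \cite{KGT}. Below, $\varepsilon_c$ is the unit mass at $c$.

\paragraph{Example 1 (Gumbel copulas).} For $\ell=(x^\beta+y^\beta)^{1/\beta}$ with $\beta\geq1$, we get $g(c)=c^{\beta-1}$ and $\tau=1-1/\beta$. Independence corresponds to $\nu=\varepsilon_0$.

\paragraph{Example 2 (Marshall--Olkin copulas).} For $a,b\in(0,1]$ with $\theta=a+b-1\ge0$, put
\[
\ell^{\mathrm{MO}}_{a,b}(x,y)=x+y-\theta\min(x/a,\,y/b).
\]
This is the family of \cite{GHW}. Here $\nu=(1-\theta/a)\varepsilon_0+(\theta/a)\varepsilon_a$ and $\tau=\theta$.

\subsection{Observation schemes and observable submeasures}

We use the two schemes of \cite{GHW}. The binary scheme records $Z$ and $\delta=\1_{\{T\le C\}}$. The complete scheme records $Z$ and $\Delta$, which equals $1$, $0$ or $2$ according as $T<C$, $C<T$ or $T=C$. Put $H(t)=\Pp(Z>t)$ and $\Psi=-\log H$.

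\begin{proposition}[Observable submeasures]\label{prop:sub}
In every max-stable model, $\Psi=\ell(\Lambda_1,\Lambda_2)$ and
\begin{align*}
\Pp(Z\in\mathrm dt,\,T\le C)&=H(t)\,\partial_1^+\ell(\Lambda_1(t),\Lambda_2(t))\dd\Lambda_1(t),\\
\Pp(Z\in\mathrm dt,\,T< C)&=H(t)\,\partial_1^-\ell(\Lambda_1(t),\Lambda_2(t))\dd\Lambda_1(t).
\end{align*}
The same formulas hold with the roles of $T$ and $C$ exchanged.
\end{proposition}

When $Z$ has a continuous law, $S=\Psi(Z)$ is unit exponential and determines $Z$ almost surely. On this operational scale, define
\[
q(s)=\Pp(\delta=1\mid S=s),\qquad p(s)=\Pp(\Delta=2\mid S=s),\qquad Q(s)=\int_0^sq(u)\dd u .
\]
The binary law is equivalent to $(\Psi,q)$, and the complete law to $(\Psi,q,p)$. The Nelson--Aalen estimator targets $Q\circ\Psi$, so $S_{\mathrm{KM}}=e^{-Q\circ\Psi}$. A \emph{completion} of an observed law is a max-stable model that generates it. The \emph{identified set} of a quantity is the set of its values over all completions.

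\begin{assumption}[Observed law]\label{ass}
The function $\Psi$ is finite, continuous and unbounded, $\Psi(0)=0$, and $0<q<1$ almost everywhere.
\end{assumption}

For $q\equiv a$, the last requirement is the condition $0<a<1$ of \cite[Theorem 4.2]{GHW}.

\section{Max-Stability and the Common Operational Clock}\label{sec:clock}

This section allows $d\ge2$ times. Let $E_1,\dots,E_d$ be unit exponential with a max-stable survival copula. Define $T_j=\inf\{t:\Lambda_j(t)\ge E_j\}$, with $\Lambda_j$ as above and $\sum_j\Lambda_j$ unbounded. Put $Z=\min_jT_j$, $I=\{j:T_j=Z\}$ and $J=\min I$. For $d=2$, the marks $I$ and $J$ are equivalent to $\Delta$ and $\delta$.

\begin{theorem}[Common clock for every max-stable copula]\label{thm:clock}
Suppose that $\Pp(J=j)>0$ for all $j$. The following are equivalent:
\begin{enumerate}
\item[(i)] there are constants $\lambda_j>0$ such that $\Lambda_j=\lambda_j\Psi$ for all $j$;
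\item[(ii)] $Z\ind I$;
\item[(iii)] $Z\ind J$.
\end{enumerate}
\end{theorem}

In \cite[Theorem 3.3]{GHW} the common clock is deduced from the Cox structure. Here it follows from an observable condition, for any max-stable copula.

\section{Identification}\label{sec:ident}

Assumption~\ref{ass} is in force in Sections~\ref{sec:ident} and~\ref{sec:test}.

\subsection{Binary identification for a general observed law}

If $\Lambda_1=x\circ\Psi$, Propositions~\ref{prop:rep} and~\ref{prop:sub} lead to the equation $g(x(s)/s)\,x'(s)=q(s)$. It is singular at $s=0$, and $g$ may vanish or jump. We relax it at the jumps, in the manner of Filippov \cite{Filippov}.

\begin{proposition}[The hazard inequality]\label{prop:ode}
For every $\nu$ there is exactly one locally absolutely continuous function $x=x_\nu$ on $\Rp$ such that $0\le x(s)\le s$ and, with $X(s)=x(s)/s$,
\begin{equation}\label{eq:ode}
g(X(s)-)\,x'(s)\le q(s)\le g(X(s))\,x'(s)\qquad\text{for a.e. } s.
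\end{equation}
This function is strictly increasing. If $g\ge\tilde g$, then $x_\nu\le x_{\tilde\nu}$. For each $s$, the map $\nu\mapsto x_\nu(s)$ is continuous under weak convergence.
\end{proposition}

Write $X_\nu(s)=x_\nu(s)/s$ and $y_\nu(s)=s\,h(X_\nu(s))$, with $y_\nu(0)=0$. Call $\nu$ \emph{compatible} if, for every atom $c\in(0,1]$ of $\nu$,
\begin{equation}\label{eq:comp}
q(s)=c\,g(c)\qquad\text{for a.e. $s$ such that } X_\nu(s)=c .
\end{equation}

\begin{theorem}[Sharp binary identification under max-stability]\label{thm:main}
The completions of the binary law $(\Psi,q)$ are exactly the triples
\[
(\ell_\nu,\;x_\nu\circ\Psi,\;y_\nu\circ\Psi),\qquad \nu\text{ compatible}.
\]
In particular, every max-stable copula admits at most one pair of margins that generates the binary law. It admits exactly one if $\ell$ is differentiable on $(0,\infty)^2$. The identified set of $\tau$ is $[0,1)$.
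\end{theorem}

\subsection{Sharp bounds on the event margin}

We consider two ways of limiting the dependence. The first is $\nu(\{0\})\ge\gamma$, that is, $\partial_1^+\ell\ge\gamma$. It says that event-only shocks account for at least a fraction $\gamma$ of the event hazard, and is in the spirit of \cite{SludRubinstein}. The second is $\tau\le r$.

Fix $t$ with $s=\Psi(t)>0$, and define the observable quantities
\[
m(u)=\frac{Q(u)}{u},\qquad M=\sup_{0<u\le s}m(u),\qquad
\kappa=\sup_{0<c\le1}\frac1c\int_0^s\1_{\{m(u)\le c\}}\,q(u)\dd u .
\]

\begin{theorem}[Sharp bounds]\label{thm:bounds}
The closure of the identified set of $\Lambda_1(t)$ is $[Q(s),s]$. Under the two restrictions it is as follows.
\begin{enumerate}
\item[(i)] If $\nu(\{0\})\ge\gamma$, with $0<\gamma\le1$, the closure is
\[
\Bigl[\,Q(s),\ \min_{0\le u\le s}\Bigl\{u+\frac{Q(s)-Q(u)}{\gamma}\Bigr\}\Bigr].
\]
\item[(ii)] If $\tau\le r$, with $0\le r\le1$, the closure is $[Q(s),U(r)]$, where
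\[
U(r)=\max\Bigl\{x_\nu(s):\int c\,\nu(\mathrm dc)\le r\Bigr\}\le\min\{s,\,Q(s)+rs\}.
\]
Equality holds for every $r$ if and only if $m(s)=M$.
\item[(iii)] For every observed law, $U(r)=Q(s)+\kappa r+o(r)$ as $r\downarrow0$. If $r<1-M$, then
\[
|U(r)-Q(s)-\kappa r|\le r^2s^2/Q(s).
\]
\end{enumerate}
\end{theorem}

The condition $m(s)=M$ holds at all times when $q$ is nondecreasing, and in particular when $Z\ind\delta$.

\subsection{Complete three-category identification}

\begin{theorem}[Sharp identification with three categories]\label{thm:three}
The completions of the complete law $(\Psi,q,p)$ are exactly the triples of Theorem~\ref{thm:main} for which
\begin{equation}\label{eq:tie}
p(s)=X_\nu(s)\,\nu(\{X_\nu(s)\})\qquad\text{for a.e. } s.
\end{equation}
In particular, every completion has $\tau\ge\operatorname*{ess\,sup}p$.
\end{theorem}

\subsection{Identification under a common clock}

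Suppose now that $Z\ind\delta$. By Theorem~\ref{thm:clock}, every completion has $\Lambda_j=\lambda_j\Psi$ and $Z\ind\Delta$. Put $a=\Pp(T\le C)\in(0,1)$ and $b=\Pp(C\le T)\in[1-a,1]$. The binary scheme reveals $a$, and the complete scheme reveals both numbers.

\begin{theorem}[Loadings, copula and Kendall's tau]\label{thm:explicit}
\leavevmode
\begin{enumerate}
\item[(i)] For a complete law with $Z\ind\Delta$, the identified set of $(\lambda_1,\lambda_2,\tau)$ consists of the point $(a,b,a+b-1)$ and all triples with
\[
\lambda_1\in[a,1),\qquad \lambda_2\in[b,1)\cup\{b\},\qquad
\lambda_1+\lambda_2-1<\tau\le1+a+b-\frac a{\lambda_1}-\frac b{\lambda_2}.
\]
Given $(\lambda_1,\lambda_2)$, the sharp pointwise envelopes are $\underline\ell\le\ell\le\ell^{\mathrm{MO}}_{\lambda_1,\lambda_2}$, where
\[
\underline\ell(x,y)=\max\Bigl\{x,\ y,\ \frac{ax}{\lambda_1}+\frac{(1-a)y}{\lambda_2},\ \frac{(1-b)x}{\lambda_1}+\frac{by}{\lambda_2}\Bigr\}.
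\]
The only completion with $\tau=a+b-1$ is $(\ell^{\mathrm{MO}}_{a,b},a\Psi,b\Psi)$.
\item[(ii)] For a binary law with $Z\ind\delta$, the identified set of $(\lambda_1,\lambda_2,\tau)$ is given by
\[
\lambda_1\in[a,1),\qquad\lambda_2\in[1-a,1],\qquad
\lambda_1+\lambda_2-1\le\tau\le2-\frac a{\lambda_1}-\frac{1-a}{\lambda_2},
\]
where the lower bound on $\tau$ is strict unless $\lambda_1=a$.
\end{enumerate}
\end{theorem}

The identified set of \cite[Theorem 4.2 and Corollary 4.5]{GHW} is the edge $\{\lambda_1=a,\ \tau=\lambda_1+\lambda_2-1\}$ of the region in (ii). The model that is point identified in \cite[Theorem 4.7]{GHW} is, by (i), the unique completion with the smallest Kendall's tau. Table~\ref{tab} shows which conclusions carry over.

\begin{table}[ht]
\centering
\caption{Identified sets when the observed time is independent of the mark.}\label{tab}
\begin{tabular}{llcc}
\toprule
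Quantity & Scheme & Marshall--Olkin \cite{GHW} & All max-stable copulas\\
\midrule
Event loading & either & $\{a\}$ & $[a,1)$\\
Censoring loading & binary & $[1-a,1]$ & $[1-a,1]$\\
Censoring loading & complete & $\{b\}$ & $[b,1)\cup\{b\}$\\
Kendall's tau & binary & $[0,a]$ & $[0,1)$\\
Kendall's tau & complete & $\{a+b-1\}$ & $[a+b-1,1)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Example 3.} The simulations in \cite{GHW} use $a=0.7$ and $b=0.5$, so that $\tau=0.2$. Suppose an analyst knows only that the copula is max-stable with $\tau\le0.2$. Binary data then give $\lambda_1\in[0.7,0.9)$. A sensitivity analysis over Gumbel copulas reaches only $0.7^{0.8}\approx0.752$, about a quarter of this range. Complete data identify the whole model.

\section{Observable Max-Stable Compatibility}\label{sec:test}

By Theorem~\ref{thm:main}, every binary law has completions with any prescribed $\tau<1$. Hence binary data cannot refute max-stability. The equivalence in \cite[Theorem 6.1]{GHW} between $Z\ind\delta$ and the existence of a max-stable completion must therefore be read as a statement about common-clock completions. By Theorem~\ref{thm:clock}, the independence test proposed there is a test of the common clock throughout the max-stable class. With recorded ties, max-stability itself becomes refutable.

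\begin{theorem}[Compatibility with recorded ties]\label{thm:test}
\leavevmode
\begin{enumerate}
\item[(i)] If a complete law has a completion and $p>0$ a.e.\ on an open interval, then $p$ and $q$ are a.e.\ constant on that interval.
\item[(ii)] Suppose that $p$ is continuous on $(0,\infty)$, or positive a.e. Then the complete law has a completion if and only if $\Pp(\Delta=2)=0$ or $Z\ind\Delta$.
\end{enumerate}
\end{theorem}

\section{Conclusion and Discussion}\label{sec:conc}

Max-stability alone makes the Kaplan--Meier limit an upper bound for the event survival function. The equality found in \cite{GHW} comes from the Marshall--Olkin structure, while the interval $[1-a,1]$ for the censoring loading remains sharp in the whole class.

Our results concern identification. The closed-form endpoints in Theorem~\ref{thm:bounds}(i) and (ii) are Lipschitz functionals of $\Psi$ and $Q\circ\Psi$, so they can be estimated from the two Nelson--Aalen estimators; we have not studied efficiency. When $m(s)<M$, the endpoint $U(r)$ is given by a variational formula and an expansion, and we have no closed form for it.

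\appendix
\section{Proofs}\label{sec:proofs}

We repeatedly use that an absolutely continuous function has derivative zero a.e.\ on each of its level sets. We set $g=1$ on $[1,\infty)$.

\subsection{Proof of Proposition~\ref{prop:rep}}

The function $h$ is concave, nonincreasing and continuous on $[0,1]$, with $h(0)=1$ and $\ell(c,h(c))=1$. For $c<1$ the convex function $\ell(c,\cdot)$ starts below $1$. Hence $h(c)>0$, and $h(c)$ is the only solution of $\ell(c,y)=1$.

By homogeneity, $\partial_1^+\ell(x,y)=\partial_1^+\ell(x/y,1)$, which is nondecreasing and right-continuous in $x/y$. The ratio $c/h(c)$ is continuous and strictly increasing. Therefore $g(c)=\partial_1^+\ell(c,h(c))$ for $c<1$, together with $g(1)=1$, defines a distribution function. It satisfies \eqref{eq:g} when $x<\ell(x,y)$. When $x=\ell(x,y)$, we have $\ell(x+\eta,y)=x+\eta$ for all $\eta>0$, so \eqref{eq:g} holds again. Uniqueness of $g$ is clear. Taking left limits gives
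\begin{equation}\label{eq:left}
\partial_1^-\ell(c,h(c))=g(c-)\qquad\text{if } c>0 \text{ and } h(c)>0 .
\end{equation}
At a continuity point $c\in(0,1)$ of $g$, the function $\ell$ is differentiable at $(c,h(c))$. Euler's identity gives $\partial_2\ell=(1-cg)/h$ there, so $h'=-gh/(1-cg)$. This proves the formula for $h$ and shows that $\nu$ determines $\ell$. If $g(1-)<1$, the formula gives $h(1)>0$. So, by \eqref{eq:left}, every atom in $(0,1]$ produces a kink of $\ell$ in the open quadrant.

Conversely, given $\nu$, define $h$ by \eqref{eq:h} and put $k(c)=\{1-cg(c)\}/h(c)>0$ on $[0,1)$. Then $k(0)=1$, and the product rule gives $\mathrm dk=-(c/h)\dd g\le0$. Hence $-h'=g/k$ is nondecreasing and $h$ is concave. Also $1-c\le h(c)\le1$, because $0\le g\le1$. The gauge of the convex set $\{(x,y):0\le x\le1,\ 0\le y\le h(x)\}$ is thus a stable tail dependence function. Its measure is $\nu$, since $h$ determines $g$ through \eqref{eq:h}.

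Every copula satisfies $\tau=1-4\iint\partial_u\overline C\,\partial_v\overline C\dd u\dd v$ \cite[Section 5.1.1]{Nelsen}. Put $u=e^{-x}$ and $v=e^{-y}$, and then substitute $s=\ell(x,y)$ for $y$:
\[
1-\tau=4\iint e^{-2\ell}\,\partial_1\ell\,\partial_2\ell\dd y\dd x
=4\int_0^\infty\!\!\int_x^\infty e^{-2s}g(x/s)\dd s\dd x=\int_0^1g(c)\dd c .
\]
Finally, $k\le1$ gives $-h'\ge g$, so $c+h(c)\le1+\int_0^c(1-g)\le1+\tau$. Equality forces $\int_c^1(1-g)=0$, and hence $g(c)=1$. \qed

\subsection{Proof of Proposition~\ref{prop:sub}}

The formula for $\Psi$ is immediate. For $x>0$ put $K^\pm(x,y)=e^{x-\ell(x,y)}\partial_1^\pm\ell(x,y)$. As a function of $y$, $K^-$ is right-continuous and decreases from $1$ to $0$. Its left limits are $K^+$, and $K^+(x,0)=1$. Moreover $\int_{x_0}^\infty K^-(x,y)e^{-x}\dd x=e^{-\ell(x_0,y)}$. Thus a regular conditional law is given by
\[
\Pp(E_2>y\mid E_1=x)=K^-(x,y),\qquad \Pp(E_2\ge y\mid E_1=x)=K^+(x,y).
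\]
We have $\{T<C\}=\{T<\infty,\,E_2>\Lambda_2(T)\}$. Almost surely $E_2$ avoids the countably many levels at which $\Lambda_2$ is flat. So $\{T\le C\}=\{T<\infty,\,E_2\ge\Lambda_2(T)\}$ up to a null set. Now condition on $E_1$, which determines $T$. Use $\Lambda_1(T)=E_1$ on $\{T<\infty\}$ and $\Pp(T\in\mathrm dt)=e^{-\Lambda_1(t)}\dd\Lambda_1(t)$. \qed

\subsection{Proof of Theorem~\ref{thm:clock}}

Fix $n\ge1$ and take independent copies $E^{(1)},\dots,E^{(n)}$ of the threshold vector, with outcomes $(S^{(i)},I^{(i)},J^{(i)})$. By max-stability we may realize $E$ as the componentwise minimum $n\min_iE^{(i)}$. Let $(S,I,J)$ be its outcome. Let $i^*$ be the almost surely unique index minimizing $S^{(i)}$. Note also that a nondecreasing function $F$ with $F(s)=nF(s/n)$ for all $n$ and $s$ is linear.

\emph{(i) implies (ii).} Here $S=\min_jE_j/\lambda_j$, and $I$ is the set of minimizers. Hence $(S,I)=(nS^{(i^*)},I^{(i^*)})$. For a fixed set $I_0$, the function $f(s)=\Pp(I=I_0\mid S=s)$ therefore satisfies $f(s)=f(s/n)$ a.e. This holds for all $n$, so the primitive of $f$ is linear and $f$ is a.e.\ constant.

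Clearly (ii) implies (iii).

\emph{(iii) implies (i).} Put $x_j(s)=\Lambda_j(\max\{t:\Psi(t)\le s\})$. This function is nondecreasing and right-continuous, and
\begin{equation}\label{eq:sweep}
S\le s\iff E_j\le x_j(s)\text{ for some }j,\qquad\qquad E_J\le x_J(S).
\end{equation}
Set $\tilde S=nS^{(i^*)}$, $\tilde J=J^{(i^*)}$ and $\tilde x_j(s)=nx_j(s/n)$. Then \eqref{eq:sweep} also holds for $(\tilde S,\tilde J,\tilde x)$, with the same vector $E$. By (iii), $(\tilde S,\tilde J)$ and $(S,J)$ have the same law.

Let $B=\{(s,j):x_j(s)>\tilde x_j(s)\}$. Almost surely $\tilde S$ is a positive continuity point of every $x_j$. If then $(\tilde S,\tilde J)\in B$, we have $E_{\tilde J}<x_{\tilde J}(\tilde S-)$, so $S<\tilde S$. If $S<\tilde S$, then $\tilde x_J(S)<E_J\le x_J(S)$, so $(S,J)\in B$. Thus, up to null sets,
\[
\{(\tilde S,\tilde J)\in B\}\subset\{S<\tilde S\}\subset\{(S,J)\in B\}.
\]
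The outer events have the same probability, so all three agree a.s. Consequently
\[
\mathbb E\bigl[(\tilde S-S)\1_{\{S<\tilde S\}}\bigr]
=\mathbb E\bigl[\tilde S\,\1_B(\tilde S,\tilde J)\bigr]-\mathbb E\bigl[S\,\1_B(S,J)\bigr]=0,
\]
and the three events are null. The pair $(S,J)$ has the positive density $e^{-s}\,\Pp(J=j)$, so $x_j\le\tilde x_j$ a.e. By symmetry and right-continuity, $x_j=\tilde x_j$. As $n$ is arbitrary, $x_j(s)=\lambda_js$.

Finally, $\Lambda_j(t)\le x_j(\Psi(t))$, and $x_j(s)\le\Lambda_j(t)$ whenever $s<\Psi(t)$. Hence $\Lambda_j=\lambda_j\Psi$, and $\lambda_j>0$ because $\Pp(J=j)>0$. \qed

\subsection{Proof of Proposition~\ref{prop:ode}}

\emph{Comparison and uniqueness.} Since $q>0$, any solution has $g(X)>0$ and $x'>0$ a.e. Let $x$ and $\tilde x$ be solutions for $g\ge\tilde g$. On the set $\{x>\tilde x\}$ we have $\tilde g(\tilde X)\le g(X-)$, so a.e.\ on this set
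\[
\tilde g(\tilde X)\,x'\le g(X-)\,x'\le q\le\tilde g(\tilde X)\,\tilde x' .
\]
Thus $(x-\tilde x)_+$ is nonincreasing. It vanishes at $0$, so $x\le\tilde x$. The argument applies on any interval $[0,s]$.

\emph{An integrated form.} We claim that a nondecreasing function $x$ with $0\le x(s)\le s$ is a solution if and only if
\begin{equation}\label{eq:int}
\int_{x(u)}^{x(v)}g(\xi/v)\dd\xi\le Q(v)-Q(u)\le\int_{x(u)}^{x(v)}g(\xi/u)\dd\xi
\qquad\text{for all }0<u<v .
\end{equation}
For a solution and $u<s<v$, we have $g(x(s)/v)\le g(X(s)-)$ and $g(X(s))\le g(x(s)/u)$. Integrating \eqref{eq:ode} gives \eqref{eq:int}.

Conversely, assume \eqref{eq:int} and let $c_0=\inf\{c\ge0:g(c)>0\}$. As $Q(v)>Q(u)$, the right inequality gives $x(v)>x(u)$ and $x(v)>c_0u$. Hence $x(s)\ge c_0s$ for all $s$. Letting $u\uparrow s$ and $v\downarrow s$ in the left inequality gives $\int_{x(s-)}^{x(s+)}g(\xi/s)\dd\xi=0$. Since $x(s-)\ge c_0s$, this rules out a jump, so $x$ is continuous.

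On the open set $\{X>c_0\}$ the left inequality shows that $x$ is locally Lipschitz. Elsewhere $x(s)=c_0s$. So $x$ maps null sets to null sets. Being continuous and monotone, it is locally absolutely continuous. Dividing \eqref{eq:int} by $v-u$ and letting $v\downarrow u$ gives \eqref{eq:ode}.

\emph{Existence and continuity.} Suppose first that $g$ is continuous on $[0,\infty)$ and $g(0)>0$. The equation $x'=q(s)/g(x_+/s)$, $x(0)=0$, has a bounded right-hand side that is measurable in $s$ and continuous in $x$. Carath\'eodory's theorem gives a global solution. It is nondecreasing, and $x'\le1$ wherever $x\ge s$. Hence $0\le x(s)\le s$.

Now let $\nu_n\to\nu$ weakly, and let $x_n$ be solutions for $\nu_n$. By Helly's theorem, every subsequence of $(x_n)$ has a further subsequence that converges pointwise. Since $g_n\to g$ a.e., the limit satisfies \eqref{eq:int} by bounded convergence, and so it is the solution for $\nu$. Every $\nu$ is a weak limit of measures of the first kind. This proves both existence and continuity. \qed

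\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\nu$ and write $x,X,y$ for $x_\nu,X_\nu,y_\nu$. Put $q_\nu=g(X)x'$, and recall that $X>0$. By \eqref{eq:ode}, $q_\nu=q$ a.e.\ on the set where $X$ is not an atom of $\nu$. On a level set $\{X=c\}$ we have $x'=c$ and $q_\nu=cg(c)$ a.e. There are countably many atoms, so $\nu$ is compatible if and only if $q_\nu=q$ a.e. In that case $X<1$ a.e., because $q_\nu=1$ a.e.\ on $\{X=1\}$.

\emph{Sufficiency.} Let $\nu$ be compatible. The function $y$ is continuous. On the open set $\{X<1\}$ it is locally absolutely continuous, and \eqref{eq:h} gives, a.e.,
\[
(\log y)'=\frac1s-\frac{g(X)}{1-Xg(X)}\cdot\frac{x'-X}{s}=\frac{1-q}{s\{1-Xg(X)\}}\ge0 .
\]
So $y$ is nondecreasing on the closure of each component of this set. On the complement, $y(s)=h(1)s$ is nondecreasing too. Any interval that meets the complement can be split at its first and last points there, so $y$ is nondecreasing on $\Rp$.

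Since $\ell_\nu(x(s),y(s))=s$, the stated triple is a max-stable model in which $-\log\Pp(Z>t)=\Psi(t)$. By Proposition~\ref{prop:sub} and \eqref{eq:g},
\[
\Pp(Z\in\mathrm dt,\,\delta=1)=H\,q_\nu(\Psi)\dd\Psi=H\,q(\Psi)\dd\Psi .
\]
Thus the triple is a completion.

\emph{Necessity.} Let $(\ell_\nu,\Lambda_1,\Lambda_2)$ be a completion. Proposition~\ref{prop:sub} gives
\begin{equation}\label{eq:cal}
q(\Psi)\dd\Psi=g(\Lambda_1/\Psi)\dd\Lambda_1\qquad\text{on }\{\Psi>0\}.
\end{equation}
For each $s$ choose any $t_s$ with $\Psi(t_s)=s$. The function $s\mapsto\Lambda_1(t_s)$ is nondecreasing and bounded by $s$. Integrating \eqref{eq:cal} over $[t_u,t_v]$, where $u\le\Psi\le v$, shows that it satisfies \eqref{eq:int}. It therefore equals $x$. The choice of $t_s$ was arbitrary, so $\Lambda_1=x\circ\Psi$.

Now \eqref{eq:cal} says that $q_\nu=q$ a.e., so $\nu$ is compatible and $X<1$ a.e. When $X(s)<1$, the equation $\ell_\nu(x(s),\Lambda_2(t_s))=s$ forces $\Lambda_2(t_s)=y(s)$. This extends to all $s$, because the left side is monotone and the right side is continuous. Hence $\Lambda_2=y\circ\Psi$.

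If $\ell$ is differentiable, condition \eqref{eq:comp} is void by Proposition~\ref{prop:rep}. The Gumbel copulas then give every $\tau\in[0,1)$. The value $\tau=1$ requires $\nu=\varepsilon_1$. For this measure $X\equiv1$, so it is not compatible. \qed

\subsection{Proof of Theorem~\ref{thm:bounds}}

Let $\mathcal N$ be the set of all $\nu$, or the set defined by either restriction. It is convex and weakly compact, and contains $\varepsilon_0$. Multiplying a variable with law $\nu\in\mathcal N$ by an independent uniform variable on $[1-\eta,1]$ gives a law in $\mathcal N$ with no atom in $(0,1]$. Hence the compatible measures are dense in $\mathcal N$.

By Theorem~\ref{thm:main} and Proposition~\ref{prop:ode}, the closure of the identified set is the compact interval $\{x_\nu(s):\nu\in\mathcal N\}$. By comparison, its left endpoint is $x_{\varepsilon_0}(s)=Q(s)$. Without restrictions, its right endpoint is $x_{\varepsilon_1}(s)=s$.

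\emph{Part (i).} By comparison, the maximum is attained at $\nu=\gamma\varepsilon_0+(1-\gamma)\varepsilon_1$. Consider the Skorokhod reflection
\[
x(v)=Q(v)/\gamma+\min_{0\le u\le v}\{u-Q(u)/\gamma\}.
\]
It is Lipschitz, with $0\le x(v)\le v$ and $\gamma x'\le q$. On $\{x(v)<v\}$ the minimum is locally constant, so $\gamma x'=q$. On $\{x(v)=v\}$ we have $x'=1\ge q$ a.e. Thus $x$ solves \eqref{eq:ode} for this $\nu$.

\emph{Upper bounds in (ii) and (iii).} Write $|\cdot|$ for Lebesgue measure on $(0,s]$. Let $f$ be absolutely continuous with $f(0)=0$, and let $c>0$. Integrating the derivative of $(cu-f(u))_+$ gives
\begin{equation}\label{eq:F}
F_f(c):=\frac1c\int_0^s\1_{\{f(u)\le cu\}}f'(u)\dd u=\bigl|\{u:f(u)\le cu\}\bigr|-\bigl(s-f(s)/c\bigr)_+ .
\end{equation}
The identity also holds with $f(u)<cu$ in both places. Note that $\kappa=\sup_{0<c\le1}F_Q(c)$.

Let $\nu$ have mean at most $r$, and write $x=x_\nu$. By \eqref{eq:ode}, $x'-q\le\nu([X,1])\,x'$. Since $X>0$, Fubini's theorem gives
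\begin{equation}\label{eq:up}
x(s)-Q(s)\le\int_{(0,1]}c\,F_x(c)\,\nu(\mathrm dc)\le r\sup_{0<c\le1}F_x(c)\le rs .
\end{equation}
This proves the inequality in (ii). Applied at every time, it shows that $m\le X\le m+r$.

Compare \eqref{eq:F} for $x$ and for $Q$. The measure term is no larger for $x$. The two positive parts vanish if $c\le m(s)$, and otherwise differ by at most $rs/m(s)$. Hence $F_x\le F_Q+rs^2/Q(s)$, and \eqref{eq:up} gives
\begin{equation}\label{eq:up2}
U(r)\le Q(s)+\kappa r+r^2s^2/Q(s).
\end{equation}

\emph{Lower bound in (iii).} Let $0<c_1<1-r$ and $c_1+r<c\le1$. Take $\nu=(1-r/c)\varepsilon_0+(r/c)\varepsilon_c$, which has mean $r$. Then $x'-q\ge\{1-g(X)\}x'=(r/c)\1_{\{X<c\}}x'$, and $\{m\le c_1\}\subset\{X<c\}$. The strict form of \eqref{eq:F} and the bound $x\ge Q$ give
\[
x(s)-Q(s)\ge r\Bigl[\bigl|\{m\le c_1\}\bigr|-\bigl(s-Q(s)/c\bigr)_+\Bigr].
\]
The map $c\mapsto(s-Q(s)/c)_+$ is Lipschitz with constant $s^2/Q(s)$. Letting $c\downarrow c_1+r$, we obtain
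\[
U(r)\ge Q(s)+rF_Q(c_1)-r^2s^2/Q(s)\qquad\text{for all }0<c_1<1-r .
\]
For $c\ge M$ we have $F_Q(c)=Q(s)/c$, so $\kappa=\sup_{c\le M}F_Q(c)$. This gives the two-sided estimate when $r<1-M$. In general $m<1$ everywhere, so $F_Q(1-)=F_Q(1)$ and $\kappa=\sup_{c<1}F_Q(c)$. The expansion follows.

\emph{Equality in (ii).} Suppose that $m(s)=M$. Put $c=\min(M+r,1)$ and $\nu=(M/c)\varepsilon_0+(1-M/c)\varepsilon_c$, whose mean is $c-M\le r$. On $(0,s]$ the function $x=cQ/M$ satisfies $0<X\le c$ and $g(X-)x'=q$. It therefore agrees with $x_\nu$ there, and $x_\nu(s)=cs=\min\{s,Q(s)+rs\}$.

Suppose instead that $m(s)<M$, and choose $c_2$ strictly between these two numbers. By \eqref{eq:F}, $F_Q(c)\le|\{m\le c_2\}|<s$ for $c\le c_2$. Also $F_Q(c)\le Q(s)/c_2<s$ for $c\ge c_2$. Hence $\kappa<s$, and by \eqref{eq:up2} the inequality in (ii) is strict for small $r>0$. \qed

\subsection{Proof of Theorem~\ref{thm:three}}

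A completion of the complete law is a completion of the binary law that also has the right tie submeasure. For compatible $\nu$ we have $0<X_\nu<1$ a.e. By Proposition~\ref{prop:sub} and \eqref{eq:left}, the conditional probability of a tie given $S=s$ is
\[
\{g(X_\nu)-g(X_\nu-)\}\,x_\nu'=\nu(\{X_\nu\})\,x_\nu' .
\]
Since $x_\nu'=c$ a.e.\ on $\{X_\nu=c\}$, this is the right side of \eqref{eq:tie}. The last claim follows from $c\,\nu(\{c\})\le\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:explicit}}

\emph{Part (i).} By Theorem~\ref{thm:clock} and Proposition~\ref{prop:sub}, the completions are the triples $(\ell,\lambda_1\Psi,\lambda_2\Psi)$ such that, at $\lambda=(\lambda_1,\lambda_2)$,
\begin{equation}\label{eq:three}
\ell(\lambda)=1,\qquad\lambda_1\,\partial_1^+\ell(\lambda)=a,\qquad\lambda_2\,\partial_2^+\ell(\lambda)=b .
\end{equation}
These conditions give $a\le\lambda_1\le1$ and $b\le\lambda_2\le1$. By \eqref{eq:g}, $\lambda_1=1$ would force $a=1$. In the same way, $\lambda_2=1$ forces $b=1$. So $\lambda$ lies in the stated range.

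By convexity, $\ell(x,\lambda_2)\ge1+a(x-\lambda_1)/\lambda_1$ and $\ell(\lambda_1,y)\ge1+b(y-\lambda_2)/\lambda_2$. Homogeneity then gives $\ell\ge\underline\ell$. The function $\overline\ell=\ell^{\mathrm{MO}}_{\lambda_1,\lambda_2}$ is linear on each side of the ray through $\lambda$, and it agrees with $\ell$ at $(1,0)$, $\lambda$ and $(0,1)$. Hence $\ell\le\overline\ell$.

By Example 2, $\overline\ell$ has Kendall's tau $\lambda_1+\lambda_2-1$. For any $\lambda$ in the stated range, the coefficients in $\underline\ell$ lie in $[0,1]$, so $\underline\ell$ is a stable tail dependence function. It satisfies \eqref{eq:three} because $a+b\ge1$. Its function $g$ equals $0$ on $[0,c_*)$, $(1-b)/\lambda_1$ on $[c_*,\lambda_1)$, and $a/\lambda_1$ on $[\lambda_1,1)$. Here $c_*$ solves $(1-b)c_*/\lambda_1+b/\lambda_2=1$, with $c_*=\lambda_1$ if $b=1$. By \eqref{eq:h}, its Kendall's tau is
\[
1-\frac{b(1-\lambda_2)}{\lambda_2}-\frac{a(1-\lambda_1)}{\lambda_1}=1+a+b-\frac a{\lambda_1}-\frac b{\lambda_2}.
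\]
Kendall's tau is monotone in the pointwise order of copulas and continuous under pointwise convergence \cite[Section 5.1]{Nelsen}. So $\tau$ lies between these two values.

Suppose that $\tau=\lambda_1+\lambda_2-1$. Since $\lambda_2=h(\lambda_1)$, Proposition~\ref{prop:rep} gives $g(\lambda_1)=1$, that is, $\lambda_1=a$. If $\lambda_2<1$, the symmetric argument gives $\lambda_2=b$; if $\lambda_2=1$, we already know that $b=1$. At $\lambda=(a,b)$ we have $\underline\ell=\overline\ell=\ell^{\mathrm{MO}}_{a,b}$. This proves the strict inequality and the uniqueness claim.

For attainment, put $\ell^\eta=\max\{\underline\ell,(1-\eta)\overline\ell\}$ for $0<\eta\le1$. This is a stable tail dependence function that equals $\underline\ell$ near $\lambda$, so it satisfies \eqref{eq:three}. It depends continuously on $\eta$, equals $\underline\ell$ at $\eta=1$, and tends to $\overline\ell$ as $\eta\downarrow0$. Hence the envelopes are sharp and every stated value of $\tau$ occurs.

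\emph{Part (ii).} By Theorem~\ref{thm:clock}, the binary identified set is the union over $b\in[1-a,1]$ of the sets in (i). If $\lambda_2<1$, the contributing values are $b\in[1-a,\lambda_2]$, and the upper bound on $\tau$ is largest at $b=1-a$. If $\lambda_2=1$, only $b=1$ contributes, and it gives the same formula. The lower bound is attained exactly when $\lambda_1=a$, by taking $b=\lambda_2$. \qed

\subsection{Proof of Theorem~\ref{thm:test}}

\emph{Part (i).} By \eqref{eq:tie}, $X_\nu$ takes values in the countable set of atoms of $\nu$ a.e.\ on the interval. Hence $X_\nu'=0$ a.e.\ there. Being locally absolutely continuous, $X_\nu$ equals a single atom $c$ on the interval. Then $p=c\,\nu(\{c\})$ by \eqref{eq:tie}, and $q=cg(c)$ by \eqref{eq:comp}.

\emph{Part (ii).} Suppose that a completion exists. If $p>0$ a.e., part (i) gives $Z\ind\Delta$. If $p$ is continuous, part (i) shows that $p$ is a positive constant on each component of the open set $\{p>0\}$. Such a component can have no endpoint in $(0,\infty)$. So either $p\equiv0$, or $p>0$ everywhere and the previous case applies. Conversely, $\nu=\varepsilon_0$ gives a completion when there are no ties, and Theorem~\ref{thm:explicit} gives one when $Z\ind\Delta$. \qed

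\end{document}
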